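# Approximate Common Knowledge Determines the Cost of Value Functions in Zero-Sum Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-limited solving of imperfect-information games relies on a value function that maps the players' ranges to counterfactual values. Exact values can depend on the whole common-knowledge public state, which is often too large to enumerate. We determine, for every public state, how much can be saved by approximation. Define its *width* as the smallest size to which its common-knowledge components can be reduced by discarding histories of total probability $\epsilon$. In the worst case over the game that follows, the width equals the number of range entries that an $\epsilon$-accurate value function must read, up to constant factors in this number and in $\epsilon$. The number of examples needed to learn a value function and the number of strategies needed by multi-valued states are both exponential in the width, up to a factor $\log(1/\epsilon)$ in the exponent. These bounds do not otherwise depend on the size of the game. In these three respects, no method can guarantee much more than cutting the public state into approximately public pieces.

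## 1 Introduction

Depth-limited solving replaces the lower part of a game by a value function. In poker, this has been done with neural networks [Moravčík et al., 2017; Brown et al., 2020] and with small portfolios of continuation strategies [Brown et al., 2018]. Kovařík and Lisý [2019] defined value functions for general zero-sum extensive-form games and identified the main obstacle to using them. Their Theorem 12 shows that the exact value of one history can depend on the probability of any other history in the same common-knowledge public state (see also [Kovařík et al., 2023]).

In games such as dark chess, these public states are enormous. Yet practical value functions are approximate, and strong agents ignore most of the public state [Zhang and Sandholm, 2021, 2025]. One might hope that approximation removes the obstacle when information sets are small, or when the players' observations are strongly correlated. One might also hope that a suitable architecture or sampling scheme can extract the relevant part of a large range. The exact theory cannot settle this, because a single history of negligible probability can merge two common-knowledge public states.

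We show that the answer is governed by one quantity, the *width* of the public state. It controls how many range entries a value function must read, how many solved situations are needed to learn it, and how large a portfolio must be to replace it (Theorem 7). In particular, neither small information sets nor strong correlation suffice to make these costs small.

The upper bounds come from solving the pieces of the public state separately. Our main contribution is the converse. For *every* weighted public state, we construct short games in which no method is more than a constant factor better than this decomposition, in accuracy and in number of inputs. Corresponding exponential bounds hold for learning and for portfolios. There is no assumption on the probabilities or on the sizes of information sets. We know of no earlier lower bound for approximate value functions that applies to an arbitrary prescribed public state.

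Sections 2–4 introduce the model, the width, and the notion of approximation. Section 5 states the results and compares them with earlier work. The longer proofs are in the appendix.

## 2 Background

### 2.1 Public states and ranges

We consider finite two-player zero-sum games with perfect recall and utilities in $[-1,1]$. Fix a public state $S$ at the depth limit, and assume that no history in $S$ extends another. Let $\mathcal I_p$ be the collection of augmented information sets (infosets) of player $p$ in $S$, and let $\mathcal I$ be the disjoint union of $\mathcal I_1$ and $\mathcal I_2$. We write $I$ for infosets of player 1, $J$ for those of player 2, and $v$ for either.

Each $h\in S$ lies in one infoset $I(h)$ and one infoset $J(h)$. We regard $h$ as an edge between them. The components of this **knowledge graph** are the common-knowledge public states. In a sum over $h\in v$, the symbol $v'$ denotes the other endpoint of $h$.

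Let $\pi(h)>0$ be chance's contribution to the probability of reaching $h$. We extend $\pi$ additively to sets of histories and write
$$\pi(I,J):=\pi(I\cap J),\qquad \pi(J|I):=\pi(I,J)/\pi(I),\qquad \pi(I|J):=\pi(I,J)/\pi(J).$$

A **range** $x=(x_1,x_2)\in[0,1]^{\mathcal I}$ lists the players' own reach probabilities. Under $x$, the history $h$ has probability $\pi^x(h):=\pi(h)x_{I(h)}x_{J(h)}$.

Until Section 5.4, all ranges are allowed and $\pi$ may be any positive weights. For example, if $\pi$ is the reach probability under a blueprint strategy, then $x$ describes the ranges dominated by that of the blueprint.

### 2.2 Continuations and their values

A **continuation** is any finite game attached below $S$ in which the players remember their infosets at $S$. It starts with a dummy move, so its rules may depend freely on $h$. A profile $\sigma=(\sigma_v)_{v\in\mathcal I}$ specifies a mixed strategy below each infoset. For $h\in v$, let $u_v(h;\sigma_v,\sigma_{v'})$ be the expected utility of the owner of $v$ when play starts at $h$.

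The **value** $\mathrm{val}(x)$ is the minimax value of $\sum_h\pi^x(h)\,u_{I(h)}(h;\sigma_{I(h)},\sigma_{J(h)})$. The **counterfactual best-response values** and the **gap** of $\sigma$ are
$$\mathrm{BR}_v(x,\sigma):=\max_{s}\sum_{h\in v}\pi(h)\,x_{v'}\,u_v(h;s,\sigma_{v'}),\qquad \mathrm{gap}(x,\sigma):=\sum_{v}x_v\mathrm{BR}_v(x,\sigma).$$
Strategies below different infosets can be chosen independently, so
$$\mathrm{val}(x)=\min_\sigma\sum_I x_I\mathrm{BR}_I(x,\sigma)=-\min_\sigma\sum_J x_J\mathrm{BR}_J(x,\sigma).\tag{1}$$
Thus $\sigma$ is an equilibrium at $x$ exactly when its gap is zero.

An **optimal value function** assigns to each $x$ the vector $\mathrm{BR}(x,\sigma)$ for some equilibrium $\sigma$ at $x$. This is the output required by the decomposition algorithm CFR-D [Burch et al., 2014; Kovařík and Lisý, 2019]. It need not be unique.

## 3 Revisiting public states

### 3.1 The width of a public state

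**Definition 1** (Width). A **$q$-partition** divides $\mathcal I$ into cells, each containing at most $q$ infosets of each player. A history is **cut** if its two infosets lie in different cells. Let $\kappa(q)$ be the smallest $\pi$-weight of the cut histories of a $q$-partition. The **width** of $S$ is
$$W(\epsilon):=\min\{q\ge1\mid\kappa(q)\le\epsilon\}.$$

Once the cut histories are discarded, the current cell is common knowledge. The width depends only on what the players know at $S$, and not on the continuation.

### 3.2 Width in specific domains

In this subsection $\pi(S)=1$. Let $\rho$ be the maximal correlation between a function of $I(h)$ and a function of $J(h)$, for $h\sim\pi$.

**Proposition 2** (Width and correlation). $\kappa(q)\ge1-\rho-q\max_I\pi(I)$.

**Proof.** For a cell $U$, let $\alpha_U$ and $\beta_U$ be the probabilities that $I(h)\in U$ and that $J(h)\in U$. Both events occur with probability at most $\alpha_U\beta_U+\rho(\alpha_U+\beta_U)/2$. Summing over cells, the uncut histories have weight at most $\max_U\alpha_U+\rho$. □

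**Example 3.**

(a) Suppose each player observes a point of $\mathbb Z^d$, and the two points differ by at most 1 in each coordinate. A randomly shifted grid of cubes of side $s$ cuts each history with probability at most $d/s$. Hence $W(\epsilon)\le\lceil d/\epsilon\rceil^d$ on a board of any size.

(b) If each player independently receives one of $N$ equally likely hands, then $W(\epsilon)\ge(1-\epsilon)N$.

(c) Suppose player 1 sees $n$ uniformly random bits, and player 2 sees each of them flipped independently with probability $\delta\le1/2$. Then $\rho=1-2\delta$ [Witsenhausen, 1975], so $W(\delta)\ge\delta2^n$.

(d) If the knowledge graph is a 3-regular expander with uniform weights, then $W(\epsilon)=\Omega(|\mathcal I|)$ for small constant $\epsilon$, although every infoset has only three histories.

## 4 Motivation: depth-limited solving with approximate values

We prove upper bounds for a demanding notion of accuracy and lower bounds for a lenient one.

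**Definition 4** (Error and discrepancy). Let $V\in\mathbb R^{\mathcal I}$. If $V\ge\mathrm{BR}(x,\sigma)$ entrywise for some $\sigma$, the **error** of $V$ at $x$ is $\sum_vx_vV_v$. Otherwise the error is infinite. The **discrepancy** of $V$ at $x$ is
$$\max\Big\{\big|\textstyle\sum_Ix_IV_I-\mathrm{val}(x)\big|,\ \big|\sum_Jx_JV_J+\mathrm{val}(x)\big|\Big\}.$$

Optimal value functions have error zero. By (1), the discrepancy is at most the error. A small discrepancy asks only that $V$ predict the total value of the subgame, so it is unaffected by the non-uniqueness of optimal values.

A small error suffices for CFR-D. The argument uses the known concave-convex structure of the value [Wiggers et al., 2016; Brown et al., 2020].

**Proposition 5** (Small error suffices for depth-limited solving). Suppose $V^t$ has error at most $\epsilon$ at $x^t$ for $t=1,\dots,T$, and let $\bar x$ be the average of the $x^t$. Then every range $x$ satisfies
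$$\mathrm{val}(x_1,\bar x_2)-\mathrm{val}(\bar x_1,x_2)\le\frac1T\sum_t\langle x-x^t,V^t\rangle+\epsilon.$$

**Proof.** By (1), $\mathrm{val}$ is concave in $x_1$ and convex in $x_2$. The left side is therefore at most the average of $\mathrm{val}(x_1,x_2^t)-\mathrm{val}(x_1^t,x_2)$. Again by (1), each such term is at most $\langle x,V^t\rangle\le\langle x-x^t,V^t\rangle+\epsilon$. □

The left side is the contribution of $S$ to the players' gain from deviating from the average trunk strategy. The sum on the right is its contribution to the regret that CFR-D minimizes.

## 5 The cost of value functions in zero-sum games

### 5.1 The definition of the costs

**Definition 6** (Costs of a public state). Each of the following is the least positive integer with the stated property.

- $\mathrm{Inputs}(\epsilon)=k$. Every continuation has a value function with expected error at most $\epsilon$ at every range, in which each $V_v$ is computed by reading at most $k$ entries of $x$. The computation may be adaptive and randomized, and may use full knowledge of the continuation.

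- $\mathrm{Samples}(\epsilon)=n$. Some learner that knows $S$ and $\pi$ achieves the following for every continuation, optimal value function $V^*$, and distribution $D$ over ranges. Given $n$ independent examples $(x,V^*(x))$ with $x\sim D$, it has expected error at most $\epsilon$ on a fresh $x\sim D$.

- $\mathrm{Portfolio}(\epsilon)=K$. In every continuation, one can fix $K$ strategies below each infoset so that, at every range, some profile of mixtures of these strategies has gap at most $\epsilon$.

**Theorem 7** (Width determines the costs). There is an absolute constant $C$ such that, for every public state with $\pi(S)=1$ and every $\epsilon\in(0,1]$,
$$\tfrac16W(C\epsilon)\ \le\ \mathrm{Inputs}(\epsilon)\ \le\ 2W(\epsilon/6),$$
$$2^{W(C\epsilon)-1}\ \le\ \mathrm{Samples}(\epsilon),\ \mathrm{Portfolio}(\epsilon)\ \le\ \lceil24/\epsilon\rceil^{2W(\epsilon/12)+1}.$$

**Corollary 8** (When value functions scale). Consider any family of public states with $\pi(S)=1$. If one of $W$, $\mathrm{Inputs}$, $\mathrm{Samples}$, and $\mathrm{Portfolio}$ is bounded over the family for each $\epsilon>0$, then so are the other three.

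In Example 3(a), all costs are bounded independently of the board, even if the whole board is one common-knowledge public state. In Example 3(b)–(d), a small constant error requires reading a constant fraction of the range, and the other two costs are exponential in the number of infosets.

### 5.2 Upper and lower bounds

The next two theorems hold for arbitrary positive weights $\pi$ and all positive integers $q$, $k$, and $L$.

**Theorem 9** (Approximate common knowledge is sufficient).

(i) Every continuation has a value function that reads at most $2q$ entries and has error at most $6\kappa(q)$.

(ii) There is a learner that uses $L^{2q+1}$ examples and has expected error at most $6\kappa(q)+12\pi(S)/L$.

(iii) Every continuation has portfolios of size $L^{2q}$ that achieve gap at most $6\kappa(q)+6\pi(S)/L$ at every range.

The learner in (ii) is a nearest-neighbor rule applied to each cell separately. It works however the optimal values in the training data were selected.

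**Theorem 10** (Approximate common knowledge is necessary). Let $c:=10^{-9}$.

(i) In some continuation, every value function that reads at most $k$ entries has expected discrepancy at least $c\,\kappa(6k)$ at some range.

(ii) Every learner that uses at most $2^q$ examples has expected discrepancy at least $c\,\kappa(q)$ for some continuation, optimal value function, and distribution.

(iii) In some continuation, all portfolios of size at most $2^q$ leave a gap of at least $c\,\kappa(q)$ at some range.

The continuations in this theorem are short. One player makes a public announcement, and the other makes a binary guess. Only one player's range varies, and only within $[1/2,1]$. We have not optimized $c$.

**Proof of Theorem 7.** For the upper bounds, apply Theorem 9(i) with $q=W(\epsilon/6)$, and parts (ii) and (iii) with $q=W(\epsilon/12)$ and $L=\lceil24/\epsilon\rceil$.

For the lower bounds, let $C=1/c$. If $k$ inputs suffice, Theorem 10 gives $\kappa(6k)\le C\epsilon$, so $W(C\epsilon)\le6k$. If $n$ examples or strategies suffice, put $q=\lfloor\log_2n\rfloor+1$. Then $\kappa(q)\le C\epsilon$, so $n\ge2^{q-1}\ge2^{W(C\epsilon)-1}$. □

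### 5.3 The rationale behind the lower bounds

In our games, player 1 announces a guess of the opponent's *entire* range, chosen from a codebook with $2^{O(q)}$ entries. A scoring rule rewards her if the guess is accurate on the infosets she considers possible. Player 2 is rewarded if the announcement helps him identify her infoset.

If the true range is in the codebook, she announces it everywhere and reveals nothing. Otherwise, she must use different entries in different regions of the knowledge graph, and she pays for the boundaries between regions. We show that, for a range unrelated to the codebook, she pays a constant fraction of $\kappa(q)$. An accurate value function must therefore recognize the codebook.

The difficulty is that she chooses the regions after seeing the range. A large region may consist of exactly those infosets where some entry happens to be right. In a general weighted graph, there are too many candidate regions for a union bound.

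We handle this by first removing small pieces from each region, at a cost proportional to its boundary. What remains is so well connected that a random exploration, which does not see the range, stays inside it for $q$ steps with probability at least $3^{-q}$. Since $q$ coincidences in a row are far less likely than that, little can remain. This step is what avoids any dependence on the degrees, the weights, or the size of $S$.

### 5.4 Games with hidden actions

When actions above $S$ are hidden, not every vector in $[0,1]^{\mathcal I}$ is attainable. Let $X$ be the set of relevant ranges. We assume that $X$ is closed under decreasing entries. For attainable ranges, this holds, for example, if both players could fold just before $S$ and have learned nothing private since.

Let $\kappa_x(q)$ be the quantity $\kappa(q)$ for the weights $\pi^x$, and define
$$W_X(\epsilon):=\min\{q\ge 1\mid\kappa_x(q)\le\epsilon\text{ for all }x\in X\}.$$
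The partition may now depend on the range. A subscript $X$ on a cost means that only ranges in $X$ are considered.

**Theorem 11** (General sets of ranges). Suppose $\pi(h)\le1$ for all $h$, and let $\epsilon\in(0,1]$. Then $\mathrm{Inputs}_X(\epsilon)\ge W_X(C\epsilon)/6$ and
$$2^{W_X(C\epsilon)-1}\ \le\ \mathrm{Samples}_X(\epsilon),\ \mathrm{Portfolio}_X(\epsilon)\ \le\ (2|S|/\epsilon)^{O(W_X(\epsilon/12))}.$$

The width thus still determines the last two costs, up to a logarithmic factor in the exponent. We do not claim a matching upper bound on $\mathrm{Inputs}_X$.

### 5.5 Multi-valued states and other related work

Multi-valued states [Brown et al., 2018] let each infoset at the depth limit choose from a portfolio. Drabent et al. [2025] study portfolios in matrix games. They prove that finding an optimal one is NP-hard and exhibit games with no good small portfolio. Theorem 7 relates the required size to the information structure. It also shows that, in the worst case, portfolios and learned value functions scale on the same families of public states.

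Approximate common knowledge goes back to Monderer and Samet [1989]. The closest work on zero-sum games is by Gensbittel et al. [2022], who compare information structures by their values across all bounded games. They show that approximate knowledge of the state is nearly as good as common knowledge, which is the principle behind Theorem 9(i). They also construct particular structures whose values differ although beliefs agree to a high order. Theorem 10 instead starts from an arbitrary structure and matches its upper bound.

For bounded-degree graphs with uniform weights, bounded width is known as hyperfiniteness. It implies that every graph property can be tested with constantly many queries [Newman and Sohler, 2013]. Corollary 8 shows that its weighted version is both necessary and sufficient for value functions.

Our proofs use several known tools:

- the separator linear program, as in [Lovász, 2017];
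- the correlated rounding of Kleinberg and Tardos [2002];
- the spherical scoring rule [Gneiting and Raftery, 2007];
- a trimming argument related to those of Kajii and Morris [1997] and Saranurak and Wang [2019], with the word "cohesive" borrowed from Morris [2000];
- a random exploration modeled on Karger's [1993] method of counting cuts.

## 6 Conclusion

We showed that the worst-case cost of an approximate value function is determined by the size of the pieces into which a public state can be cut at small probability. This gives a quantitative form of the connection between value functions and common knowledge found by Kovařík and Lisý [2019], and extends it to learning and to multi-valued states.

The bounds concern accuracy across ranges in the worst continuation. They do not address running time, and they do not exclude a solver that succeeds with inaccurate values. They do imply that, on a public state of large width, any guarantee for a cheap and accurate value function must use specific properties of the game below the depth limit. We leave open which finer parameter closes the $\log(1/\epsilon)$ gap in the exponent.

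## References

Noam Brown, Tuomas Sandholm, and Brandon Amos. Depth-limited solving for imperfect-information games. In *NeurIPS*, 2018.

Noam Brown, Anton Bakhtin, Adam Lerer, and Qucheng Gong. Combining deep reinforcement learning and search for imperfect-information games. In *NeurIPS*, 2020.

Neil Burch, Michael Johanson, and Michael Bowling. Solving imperfect information games using decomposition. In *AAAI*, 2014.

Karolina Drabent, Ondřej Kubíček, and Viliam Lisý. Understanding optimal portfolios of strategies for solving two-player zero-sum games. arXiv:2511.18658, 2025.

Fabien Gensbittel, Marcin Pęski, and Jérôme Renault. Value-based distance between information structures. *Theoretical Economics*, 17(3), 2022.

Tilmann Gneiting and Adrian Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477), 2007.

Atsushi Kajii and Stephen Morris. The robustness of equilibria to incomplete information. *Econometrica*, 65(6), 1997.

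David Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. In *SODA*, 1993.

Jon Kleinberg and Éva Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5), 2002.

Vojtěch Kovařík and Viliam Lisý. Value functions for depth-limited solving in zero-sum imperfect-information games. arXiv:1906.06412, 2019.

Vojtěch Kovařík, Dominik Seitz, Viliam Lisý, Jan Rudolf, Shuo Sun, and Karel Ha. Value functions for depth-limited solving in zero-sum imperfect-information games. *Artificial Intelligence*, 314, 2023.

László Lovász. Hyperfinite graphings and combinatorial optimization. arXiv:1709.03179, 2017.

Dov Monderer and Dov Samet. Approximating common knowledge with common beliefs. *Games and Economic Behavior*, 1(2), 1989.

Matej Moravčík et al. DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science*, 356(6337), 2017.

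Stephen Morris. Contagion. *Review of Economic Studies*, 67(1), 2000.

Ilan Newman and Christian Sohler. Every property of hyperfinite graphs is testable. *SIAM Journal on Computing*, 42(3), 2013.

Thatchaphol Saranurak and Di Wang. Expander decomposition and pruning: faster, stronger, and simpler. In *SODA*, 2019.

Auke Wiggers, Frans Oliehoek, and Diederik Roijers. Structure in the value function of two-player zero-sum games of incomplete information. In *ECAI*, 2016.

Hans Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28(1), 1975.

Brian Hu Zhang and Tuomas Sandholm. Subgame solving without common knowledge. In *NeurIPS*, 2021.

Brian Hu Zhang and Tuomas Sandholm. General search techniques without common knowledge for imperfect-information games, and application to superhuman Fog of War chess. arXiv:2506.01242, 2025.

## A Appendix

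### A.1 Combining solutions of different cells

Given a partition of $\mathcal I$, define
$$b_v(x):=\sum_{h\in v,\ h\text{ cut}}\pi(h)\,x_{v'}.$$
This depends on the partition only through the cell of $v$. The sum $\sum_vx_vb_v(x)$ is twice the $\pi^x$-weight of the cut histories.

**Lemma 12** (Gluing). Let $x$ be a range. For each cell $U$, let $\sigma^U$ be an equilibrium at a range $x^U$, and let $V^U:=\mathrm{BR}(x^U,\sigma^U)$. For $v\in U$, suppose that $|x_v-x^U_v|\le\eta_U$ and $\beta_v\ge\max\{b_v(x),b_v(x^U)\}$, and set
$$\sigma_v:=\sigma^U_v,\qquad V_v:=V^U_v+2\beta_v+\eta_U\pi(v).$$
Then both $\mathrm{gap}(x,\sigma)$ and the error of $V$ at $x$ are at most
$$3\sum_U\sum_{v\in U}\big(x_v\beta_v+\eta_U\pi(v)\big).$$

**Proof.** Fix $v\in U$ and a strategy below $v$. Compare its counterfactual value under $(x,\sigma)$ with that under $(x^U,\sigma^U)$. On uncut histories the opponent plays identically, so these contributions differ by at most $\eta_U\pi(v)$. In each case, the cut histories contribute at most $\beta_v$ in absolute value. Hence $V\ge\mathrm{BR}(x,\sigma)$, and it remains to bound $\sum_vx_vV_v$.

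In $\sigma^U$, every infoset with $x^U_v>0$ plays a best response. Therefore
$$\sum_{v\in U}x^U_vV^U_v=\sum_{v\in U}\sum_{h\in v}\pi^{x^U}(h)\,u_v(h;\sigma^U_v,\sigma^U_{v'})\le\sum_{v\in U}x_v^Ub_v(x^U),$$
because each uncut history appears twice with opposite utilities. Both $|V^U_v|$ and $b_v(x^U)$ are at most $\pi(v)$. Replacing the factor $x^U_v$ by $x_v$ on both sides thus gives
$$\sum_{v\in U}x_vV_v^U\le\sum_{v\in U}\big(x_v\beta_v+2\eta_U\pi(v)\big).$$
Add the terms $x_v(2\beta_v+\eta_U\pi(v))$ and sum over $U$. □

**Proof of Theorem 9.** Fix an optimal $q$-partition, and let $\beta_v$ be the $\pi$-weight of the cut histories in $v$. Then $\beta_v\ge b_v(x)$ for every $x$, and $\sum_v\beta_v=2\kappa(q)$. Also $\sum_v\pi(v)=2\pi(S)$.

(i) Let $x^U$ equal $x$ on $U$ and zero elsewhere. Select $\sigma^U$ by a fixed rule, and apply Lemma 12 with $\eta_U=0$. Each $V_v$ depends only on the entries of $x$ in the cell of $v$.

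(ii) Split $[0,1]$ into $L$ equal intervals. This splits $[0,1]^U$ into at most $L^{2q}$ boxes. Given $x$, for each cell $U$ take as $(x^U,V^U)$ an example whose restriction to $U$ lies in the same box as that of $x$, and put $\eta_U=1/L$. If there is none, take any example and put $\eta_U=1$. Output the vector $V$ of Lemma 12.

With $n$ examples, a box of probability $p$ contains the fresh range but no example with probability $p(1-p)^n\le1/(n+1)$. For $n=L^{2q+1}$ this gives $\mathbb E\,\eta_U\le2/L$, and the bound follows.

(iii) For each cell $U$ and each of its boxes, fix a range $x^U$ whose restriction to $U$ lies in the box, and an equilibrium $\sigma^U$ at $x^U$. Include $\sigma^U_v$ in the portfolio of each $v\in U$. Apply Lemma 12 with $\eta_U=1/L$. □

### A.2 Prices and cohesive sets

Fix $q$ and write $\kappa:=\kappa(q)$. Let $\kappa^{(p)}$ be the smallest cut weight when only the infosets of player $p$ are limited to $q$ per cell. Taking the common refinement of two partitions shows that $\kappa\le\kappa^{(1)}+\kappa^{(2)}$. Theorem 10 is symmetric in the players, so we may assume $\kappa^{(2)}\ge\kappa/2$.

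Define symmetric weights on pairs from $\mathcal I_2$ by
$$w(J,J'):=\sum_I\pi(I)\,\pi(J|I)\,\pi(J'|I).$$
For $Y,Y'\subseteq\mathcal I_2$, let $w(Y,Y')$ be the sum over $Y\times Y'$, and let $\partial Y:=w(Y,\mathcal I_2\setminus Y)$. Call $Y$ **small** if $1\le|Y|\le q$.

**Lemma 13** (Prices). There are numbers $a_J\in[0,\pi(J)]$ such that $a(Y):=\sum_{J\in Y}a_J$ satisfies $a(Y)\le\partial Y$ for all small $Y$, and $a(\mathcal I_2)\ge\kappa/4$.

**Proof.** Consider the linear program with a variable $t_Y\ge0$ for each small $Y$:
$$\text{minimize }\sum_Yt_Y\,\partial Y\quad\text{subject to}\quad\sum_{Y\ni J}t_Y\ge1\text{ for all }J.$$
Its dual maximizes $a(\mathcal I_2)$ over $a\ge0$ subject to $a(Y)\le\partial Y$ for small $Y$. These constraints imply $a_J\le\partial\{J\}\le\pi(J)$. It suffices to show that the optimum is at least $\kappa^{(2)}/2$.

Given a feasible $t$, draw an independent sequence of small sets with probabilities proportional to $t_Y$. Assign each $J$ to the first set that contains it. The resulting cells have at most $q$ elements. Two infosets $J,J'$ are separated only if the first set that meets $\{J,J'\}$ contains exactly one of them. The sets meeting $\{J,J'\}$ have total weight at least 1, so
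$$\Pr[J,J'\text{ separated}]\le\sum_{Y:\,|Y\cap\{J,J'\}|=1}t_Y.$$
Now add each $I$ to the cell of an independently drawn $J'\sim\pi(\cdot|I)$. The expected weight of the cut histories is
$$\sum_{J,J'}w(J,J')\Pr[J,J'\text{ separated}]\le2\sum_Yt_Y\,\partial Y.$$
This expectation is at least $\kappa^{(2)}$. □

Fix such prices $a$. Call $O\subseteq\mathcal I_2$ **cohesive** if $w(Y,O\setminus Y)>\partial Y/3$ for every small $Y\subseteq O$. The empty set is cohesive.

**Lemma 14** (Trimming). Every $O\subseteq\mathcal I_2$ has a cohesive subset $O^*$ with $a(O\setminus O^*)\le3\,\partial O$.

**Proof.** If a small $Y\subseteq O$ violates the condition, then
$$\partial(O\setminus Y)=\partial O-\partial Y+2w(Y,O\setminus Y)\le\partial O-\partial Y/3\le\partial O-a(Y)/3.$$
Remove $Y$ and repeat until the remaining set is cohesive. The boundary is never negative, so the removed sets have total price at most $3\,\partial O$. □

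For positive vectors $y,z$ indexed by $\mathcal I_2$, let the **agreement set** $\mathrm{Ag}(y,z)$ be the union of all cohesive sets on which the ratio $y_J/z_J$ is constant.

**Lemma 15** (Accidental agreement is rare). Let $(y,z)$ be a random pair. Suppose that, for every set $R\subseteq\mathcal I_2$ of size $q+1$, the ratio $y/z$ is constant on $R$ with probability at most $\theta^q$. Then $\Pr[J\in\mathrm{Ag}(y,z)]\le(3\theta)^q$ for every $J$.

**Proof.** Grow a set $Y$ independently of $(y,z)$, starting from $Y=\{J\}$. In each of $q$ steps, add an infoset $J'\notin Y$ chosen with probability $w(Y,\{J'\})/\partial Y$. Abort if $\partial Y=0$. Let $E$ be the event that the process completes and $y/z$ is constant on the final set. By independence, $\Pr[E]\le\theta^q$.

Now fix a pair with $J\in\mathrm{Ag}(y,z)$, and a cohesive $O\ni J$ on which $y/z$ is constant. While $Y\subseteq O$ is small, cohesion implies that $\partial Y>0$ and that the next infoset lies in $O$ with probability more than $1/3$. Hence $\Pr[E]\ge3^{-q}\Pr[J\in\mathrm{Ag}(y,z)]$. □

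### A.3 The announcement game

Let $m:=48$ and $A:=\{2^{-j/m}\mid j=0,\dots,m-1\}\subset(1/2,1]$. We use only ranges with $x_1\equiv1$ and $x_2=y\in A^{\mathcal I_2}$, and identify such a range with $y$. Write
$$\langle y,z\rangle_I:=\sum_J\pi(J|I)\,y_Jz_J,\qquad\|z\|_I:=\langle z,z\rangle_I^{1/2}.$$

A **codebook** $z^1,\dots,z^M\in A^{\mathcal I_2}$ defines the following continuation below each $h\in I\cap J$.

1. Player 1 publicly announces an index $i\in\{1,\dots,M\}$.
2. Chance draws a decoy $I'\sim\pi(\cdot|J)$ and shows $I$ and $I'$ to player 2 in uniformly random order.
3. Player 2 guesses which of the two positions holds the true infoset.

Player 1 receives $\frac13(z^i_J/\|z^i\|_I-1)$ if the guess is right and $\frac13(z^i_J/\|z^i\|_I+1)$ if it is wrong. These utilities lie in $[-1/6,1]$.

A strategy $\mu$ of player 1 gives a distribution $\mu_I$ over indices for each $I$. Put $\mu_J:=\sum_I\pi(I|J)\mu_I$, and let $\mathrm{TV}$ denote total variation distance.

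When player 2 sees $J$, $i$, and the ordered pair $(I,I')$, the two positions are correct with weights
$$\tfrac12y_J\pi(J)\pi(I|J)\pi(I'|J)\,\mu_I(i)\quad\text{and}\quad\tfrac12y_J\pi(J)\pi(I|J)\pi(I'|J)\,\mu_{I'}(i).$$
A best response picks the larger. Its right guesses therefore outweigh its wrong ones by
$$\mathrm{leak}:=\sum_Jy_J\pi(J)\sum_{I,I'}\pi(I|J)\pi(I'|J)\,\mathrm{TV}(\mu_I,\mu_{I'})\ \ge\ \frac12\sum_{I,J}\pi(I,J)\,\mathrm{TV}(\mu_I,\mu_J).\tag{2}$$
The inequality uses $y_J\ge1/2$ and the convexity of $\mathrm{TV}$.

Let $\delta_I(y,z):=\|y\|_I-\langle y,z\rangle_I/\|z\|_I$, which is nonnegative by the Cauchy–Schwarz inequality. Against a best response, $\mu$ earns $B(y)-\mathrm{loss}(\mu,y)$, where
$$B(y):=\frac13\sum_I\pi(I)\|y\|_I,\qquad\mathrm{loss}(\mu,y):=\frac13\Big(\sum_I\pi(I)\,\mathbb E_{i\sim\mu_I}\delta_I(y,z^i)+\mathrm{leak}\Big).$$
Thus $\mathrm{val}(y)=B(y)-\min_\mu\mathrm{loss}(\mu,y)$. The function $B$ does not depend on the codebook. Always announcing $i$ has zero loss at $z^i$, so $\mathrm{val}(z^i)=B(z^i)$.

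**Lemma 16** (Disagreement is costly). Let $\gamma:=1/(1296m^2)$. For every codebook, strategy $\mu$, and range $y$,
$$\mathrm{loss}(\mu,y)\ \ge\ \gamma\sum_Ja_J\,\mu_J\big(\{i\mid J\notin\mathrm{Ag}(y,z^i)\}\big).$$

**Proof.** We first bound $\delta_I$. If $y_J/z_J\ne y_{J'}/z_{J'}$, then $y_Jz_{J'}$ and $y_{J'}z_J$ are distinct powers of $2^{-1/m}$ in $(1/4,1]$. They differ by at least $(2^{1/m}-1)/4\ge1/(6m)$. Since $\|y\|_I,\|z\|_I\le1$, Lagrange's identity gives
$$\delta_I(y,z)\ge\frac{\|y\|_I^2\|z\|_I^2-\langle y,z\rangle_I^2}{2}=\frac{\mathbb E\,(y_Jz_{J'}-y_{J'}z_J)^2}{4}\ge\frac{\Pr[y_J/z_J\ne y_{J'}/z_{J'}]}{144m^2},\tag{3}$$
where $J,J'$ are drawn independently from $\pi(\cdot|I)$.

Next, couple all the distributions $\mu_v$, $v\in\mathcal I$. Draw independent uniform points $(i,t)\in\{1,\dots,M\}\times[0,1]$, and let $i_v$ be the first coordinate of the first point with $t<\mu_v(i)$. Then $i_v\sim\mu_v$. If $d=\mathrm{TV}(\mu_I,\mu_J)$, the first point accepted by $I$ or $J$ is accepted by both with probability $(1-d)/(1+d)$. Hence $\Pr[i_I\ne i_J]\le2\,\mathrm{TV}(\mu_I,\mu_J)$.

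Give $J$ the label $(i_J,\ y_J/z^{i_J}_J)$, and let $\mathcal O$ be the partition of $\mathcal I_2$ by labels. If $J$ and $J'$ have different labels, then for every $I$ at least one of the following holds:
$$i_J\ne i_I,\qquad i_{J'}\ne i_I,\qquad y_J/z_J^{i_I}\ne y_{J'}/z_{J'}^{i_I}.$$
Sum the probabilities of these events with weights $\pi(I)\pi(J|I)\pi(J'|I)$. By (3) and then (2),
$$\mathbb E\sum_{O\in\mathcal O}\partial O\ \le\ 4\sum_{I,J}\pi(I,J)\mathrm{TV}(\mu_I,\mu_J)+144m^2\sum_I\pi(I)\,\mathbb E\,\delta_I(y,z^{i_I})\ \le\ 432m^2\,\mathrm{loss}(\mu,y).$$

Finally, apply Lemma 14 to each $O\in\mathcal O$. The index and the ratio are constant on the cohesive set $O^*$, so every $J\in O^*$ lies in $\mathrm{Ag}(y,z^{i_J})$. The infosets $J\notin\mathrm{Ag}(y,z^{i_J})$ therefore have total price at most $3\sum_O\partial O$. Taking expectations completes the proof. □

### A.4 Proof of Theorem 10

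We may assume $\kappa>0$, since otherwise there is nothing to prove. Note that $c\le\gamma/64$.

**Part (i).** Use the preceding subsections with $q=6k$, and let $r:=mq$. Choose $H:\mathcal I_2\to\{1,\dots,r\}$ and $\xi\in A^r$ uniformly and independently, and let $y:=\xi\circ H$.

For each fixed $H$, Carathéodory's theorem gives a distribution $\nu_H$ on $A^r$ with three properties:

- any $k$ coordinates are uniformly distributed on $A^k$;
- $B(\xi\circ H)$ has the same mean under $\nu_H$ as under the uniform distribution;
- the support has at most $M:=\binom rkm^k+2$ points.

Indeed, the first two properties prescribe $M-1$ expectations, and the uniform distribution satisfies them. We have
$$M\le(6em^2)^k+2\le40000^k\le8^{q}/2.$$
Let the codebook consist of the support points composed with $H$, repeated if necessary to have $M$ entries. It depends on $H$ but not on $\xi$.

Fix $i$ and a set $R$ of size $q+1$. Given $H$, requiring $y/z^i$ to be constant on $R$ determines all values of $\xi$ on $H(R)$ from one of them. This has probability at most $m^{1-|H(R)|}$. Reveal $H$ on $R$ one element at a time. Each element after the first repeats an earlier value with conditional probability at most $q/r=1/m$, and otherwise contributes a factor $1/m$. Hence $\mathbb E\,m^{1-|H(R)|}\le(2/m)^q$.

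Lemma 15 gives $\Pr[J\in\mathrm{Ag}(y,z^i)]\le(6/m)^q=8^{-q}$. So, with probability at least $1/2$, a given $J$ lies in none of the $M$ agreement sets. Lemmas 16 and 13 yield
$$\mathbb E\,[B(y)-\mathrm{val}(y)]\ \ge\ \gamma\,a(\mathcal I_2)/2\ \ge\ \gamma\kappa/8.\tag{4}$$
Fix an $H$ for which (4) holds with the expectation over $\xi$ alone. This fixes the continuation. Since $\mathrm{val}=B$ on the codebook,
$$\mathbb E_{\nu_H}\mathrm{val}=\mathbb E_{\nu_H}B=\mathbb E_{\rm unif}B\ \ge\ \mathbb E_{\rm unif}\mathrm{val}+\gamma\kappa/8.$$

Consider a value function that reads at most $k$ entries. For each random seed, $V_I$ is computed by a decision tree of depth $k$. Summing over leaves shows that $\sum_IV_I$ is a sum of functions of at most $k$ coordinates of $\xi$. Such sums form a finite-dimensional linear space, so the expectation $F$ of $\sum_IV_I$ over the seed also belongs to it. (If this expectation does not exist, the expected discrepancy is infinite.)

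It follows that $\mathbb E_{\nu_H}F=\mathbb E_{\rm unif}F$. Hence $|F-\mathrm{val}|\ge\gamma\kappa/16$ at some range. By Jensen's inequality, the expected discrepancy there is at least as large.

**A codebook for parts (ii) and (iii).** Let $M:=4^q$, and draw $z^1,\dots,z^M$ independently and uniformly from $A^{\mathcal I_2}$. For $i\ne j$, Lemma 15 with $\theta=1/m$ gives $\Pr[J\in\mathrm{Ag}(z^i,z^j)]\le16^{-q}$.

Let $G$ be the set of infosets of player 2 that lie in none of these agreement sets. Since $\mathrm{Ag}$ is symmetric and $\binom M2\le16^q/2$, each $J$ lies in $G$ with probability at least $1/2$. Fix a codebook with $a(G)\ge\kappa/8$. Lemma 16 gives, for all $\mu$ and $i$,
$$\mathrm{loss}(\mu,z^i)\ \ge\ \gamma\sum_{J\in G}a_J\big(1-\mu_J(i)\big).\tag{5}$$
The entries are distinct. If $z^j=z^i$ with $j\ne i$, always announcing $j$ would have zero loss at $z^i$, contrary to (5).

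**Part (ii).** For $f\in\{0,1\}^M$, modify the game by adding fees. If player 1 announces $j$ and the opponent's infoset is $J\in G$, she pays him $f_j\gamma a_J/\pi(J)$. This is at most $\gamma$, so utilities remain in $[-1,1]$. At the range $z^i$, a strategy $\mu$ now guarantees
$$B(z^i)-\mathrm{loss}(\mu,z^i)-\gamma\sum_{J\in G}a_Jz^i_J\sum_jf_j\,\mu_J(j).$$
By (5), the loss is at least $\gamma f_i\sum_{J\in G}a_Jz_J^i(1-\mu_J(i))$. The fees are at least $\gamma f_i\sum_{J\in G}a_Jz_J^i\mu_J(i)$. The sum of these bounds does not depend on $\mu$, and it is attained by always announcing $i$. That strategy is therefore optimal, and
$$\mathrm{val}_f(z^i)=B(z^i)-f_i\tau_i,\qquad\tau_i:=\gamma\sum_{J\in G}a_Jz_J^i\ \ge\ \gamma\kappa/16.\tag{6}$$

We next choose an optimal value vector at $z^i$ that depends on $f$ only through $f_i$. Consider the game in which $f_i$ is kept and all other fees are zero. Fix an equilibrium of it at $z^i$ in which player 1 always announces $i$. Since $x_1\equiv1$, announcing $i$ is a best response at every $I$. Restoring the other fees only makes unused announcements worse for her. The profile thus remains an equilibrium, and all best-response values are unchanged. Let $V_f^*(z^i)$ be this vector, and extend $V^*_f$ to an optimal value function.

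Choose $f$ uniformly, and let $D$ be uniform on the codebook. With at most $2^q\le M/2$ examples, the fresh range $z^i$ is absent from the training data with probability at least $1/2$. In that case $f_i$ is independent of everything the learner sees. By (6), its conditional expected discrepancy is at least $\tau_i/2$. The expected discrepancy is therefore at least $\gamma\kappa/64$ on average over $f$, and hence for some $f$.

**Part (iii).** Use the game without fees. Let $p_I(i)$ be the largest probability with which a strategy in the portfolio of $I$ announces $i$. Then $\sum_ip_I(i)\le2^q\le M/2$.

Put $p_J(i):=\sum_I\pi(I|J)p_I(i)$. Averaging over $i$, some index satisfies $\sum_{J\in G}a_Jp_J(i)\le a(G)/2$. Every $\mu$ composed from the portfolios has $\mu_J(i)\le p_J(i)$, so (5) gives $\mathrm{loss}(\mu,z^i)\ge\gamma\kappa/16$. Since $\mathrm{val}(z^i)=B(z^i)$, this loss is a lower bound on the gap at $z^i$ of any profile containing $\mu$. □

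**Remark 17** (Strategies and model size). The proof has two further consequences.

First, suppose each *strategy* $\sigma_v$ is computed by reading $k$ range entries. On our ranges, the payoff of $\sigma$ is a sum over histories of terms that each read at most $2k+1\le3k$ entries. This payoff differs from $\mathrm{val}$ by at most the gap. The proof of (i) therefore gives a continuation in which the expected gap is at least $c\,\kappa(18k)$ at some range.

Second, by (6), no single value function has discrepancy below $c\,\kappa(q)$ at all ranges for two different vectors $f$. Any model class that achieves this accuracy for every continuation needs at least $4^q$ bits of parameters, however it is trained.

### A.5 Proof of Theorem 11

**Lower bounds.** Fix $\bar x\in X$. Discard the histories with $\pi^{\bar x}(h)=0$ and the infosets that become empty. Apply Theorem 10 to the remaining histories with weights $\pi^{\bar x}$. Extend each resulting continuation to $S$ by ending the game with utility zero below discarded histories.

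A range $x$ of the reweighted state corresponds to the entrywise product $\bar xx\in X$, where $x_v:=1$ at discarded infosets. Values and gaps are the same in the two descriptions. At a retained infoset $v$, best-response values differ by the known positive factor $\bar x_v$. At a discarded infoset they are zero.

Value functions, learners, and portfolios for $X$ therefore give ones for the reweighted state, with the same cost and no larger error or gap. As in the proof of Theorem 7, we obtain $\kappa_{\bar x}(6k)\le C\epsilon$ if $k$ inputs suffice, and $\kappa_{\bar x}(\lfloor\log_2n\rfloor+1)\le C\epsilon$ if $n$ examples or strategies suffice. These hold for every $\bar x\in X$, which proves the lower bounds.

**Upper bounds.** Let $q:=W_X(\epsilon/12)$, $L:=\lceil28|S|/\epsilon\rceil$, and $N:=|\mathcal I|\le2|S|$. Note that $\sum_v\pi(v)\le2|S|$. For each $x\in X$, select by a fixed rule an optimal $q$-partition $P(x)$ for the weights $\pi^x$. With respect to this partition, $\sum_vx_vb_v(x)\le\epsilon/6$.

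For portfolios, consider all nonzero ranges with entries in $\{0,1/L,\dots,1\}$ and at most $2q$ nonzero entries. There are at most $(NL)^{2q}$ of them. Include one equilibrium at each in the portfolios. Given $x$ and $U\in P(x)$, one of these ranges $x^U$ is supported on $U$ and is within $1/L$ of $x$ on $U$. It has $b_v(x^U)=0$ for $v\in U$. Lemma 12 with $\beta_v=b_v(x)$ gives a gap of at most $\epsilon/2+6|S|/L\le\epsilon$.

For learning, split $[0,1]$ into $L$ equal intervals. The *signature* of a cell $U\in P(x)$ records $U$ and, for each $v\in U$, the intervals containing $x_v$ and $b_v(x)/\pi(v)$. There are at most $\Lambda:=(NL^2)^{2q}$ signatures. Take $n:=L\Lambda$ examples. A given signature occurs in the fresh range but in no example with probability at most $1/(n+1)$. Hence the probability that some signature of the fresh range is new is at most $1/L$.

In that event, output $V_v=\pi(v)$, which has error at most $2|S|$. Otherwise, for each cell take an example in which its signature occurs. Apply Lemma 12 with $\eta_U=1/L$ and $\beta_v=b_v(x)+\pi(v)/L$. The error is then at most $\epsilon/2+12|S|/L$, so the expected error is at most $\epsilon/2+14|S|/L\le\epsilon$.

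Both $(NL)^{2q}$ and $n$ are at most $(2|S|/\epsilon)^{O(q)}$. □
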